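\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P}
\newcommand{\CC}{\mathscr C}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf The Backward Heat Problem on a Square With Unobserved Point and Piecewise Constant Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $\theta=u(\cdot,0)$ from the final temperature $h$ in the Dirichlet problem
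\[
u_t-a(t)\Delta u=f\quad\text{in }\Omega\times(0,T),\qquad u(\cdot,T)=h,\qquad\Omega=(0,\pi)^2,
\]
when $a$ is known and the source $f$ is not measured at all. The source is a finite sum of point masses and of indicator functions of cells with piecewise analytic boundary, each with its own integrable intensity. The number, positions, shapes and intensities are all unknown. We prove that $h$ alone determines both $\theta$ and $f$ in the class of sources whose cell boundaries contain no circular arc and no oblique segment reaching $\partial\Omega$. Neither restriction can be dropped. Without them, we give a necessary and sufficient condition for uniqueness in each finite dimensional space of such spatial profiles. We then consider noisy values of $h$ on an $n\times n$ grid. For known cells obeying the restrictions, no point masses, and enough time regularity of $a$ and of the unknown intensities, the minimax squared error for $\theta$ in a Sobolev ball of order $s$ is $(\log n)^{-s/2+o(1)}$. The exponent is half of the one for a known source.
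\end{abstract}

\section{Introduction}

A backward heat problem asks for an earlier temperature of a body from a later one. It is a basic model in heat conduction and in the study of contaminant transport, and it is severely ill--posed. When the body contains sources, the usual methods begin by subtracting their effect, which requires their whole history. Often nobody was recording while the sources were active. We show that on a square, for a large class of sources, this history is already contained in the final temperature.

To state the problem, let $\Omega=(0,\pi)^2$, $T>0$, and let $a$ be a known measurable function with $0<a_1\le a(t)\le a_2$. For $\theta\in L^2(\Omega)$, let $u\in C([0,T];L^1(\Omega))$ be the mild solution of
\begin{equation}\label{eq:heat}
u_t-a(t)\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=\theta,
\end{equation}
and put $h=u(\cdot,T)$. Some structure must be imposed on $f$, since every $\theta$ is driven to zero by a suitable time--independent source. An \emph{arc} is the image of an injective map $[0,1]\to\R^2$ which is real analytic, with nonzero derivative, on the closed interval. A \emph{cell} is a bounded Jordan domain whose boundary consists of finitely many consecutive arcs. We consider sources
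\begin{equation}\label{eq:source}
f(\cdot,t)=\sum_{j=1}^{J}\mu_j(t)\mathbf 1_{D_j}+\sum_{j=J+1}^{J'}\mu_j(t)\delta_{v_j},\qquad\mu_j\in L^1(0,T),
\end{equation}
with cells $D_j\subset\Omega$ and points $v_j\in\Omega$. The cells may overlap and need not be convex. The intensities $\mu_j$ may change sign. A cell is \emph{admissible} if its boundary contains no arc of a circle and no oblique segment that meets $\partial\Omega$. Here oblique means not parallel to a coordinate axis.

We also consider statistical discrete data
\begin{equation}\label{eq:data}
d_{ij}=h(x_{ij})+\sigma_{ij}\epsilon_{ij},\qquad x_{ij}=\Big(\frac{\pi(2i-1)}{2n},\frac{\pi(2j-1)}{2n}\Big),\quad1\le i,j\le n,
\end{equation}
where the $\epsilon_{ij}$ are independent $\mathcal N(0,1)$ variables and $0<\sigma_{\min}\le\sigma_{ij}\le\sigma_{\max}$.

For a known source, squared errors of order $(\log n)^{-s}$ over Sobolev balls of order $s$ are classical; see \cite{MR,BH}. Our starting point is the paper of Minh, Khanh, Tuan and Trong \cite{MKTT}. They obtain rates of this type for an unknown smooth source, by adding to \eqref{eq:data} a noisy record of $f(x_{ij},t)$ at every grid point and every time. We ask whether such a record is needed, and what is lost without it.

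The literature on unknown sources falls into two groups. In the first, points and shapes are recovered from data recorded over a time interval \cite{EH,HR,RZ,DCK,JZ}. In the second, the data are final values. One then usually finds one factor of a source $\mu(t)g(x)$ while the other is known; see \cite{Is,LPYZ} for the spatial factor and \cite{Ja} for the temporal factor in nonlocal equations. A stationary source and the initial temperature can be found together from two snapshots \cite{JL}. For fractional diffusion of irrational order, a temporal factor can be found from a time trace although the initial value is unknown \cite{AY}.

The closest arguments come from control theory. On an interval, one actuator $\mu(t)g(x)$ can steer nonzero states to zero \cite{FR}, so uniqueness fails there. If the reciprocals of the eigenvalues have a divergent sum, the theorem on bounded moments \cite{MRN} can exclude this. Micu and Zuazua \cite{MZ} proved such a result for a fractional equation and one actuator whose Fourier coefficients are not too small. For finitely many actuators in dimension at least two, it is known that \emph{some} states cannot be steered to zero \cite{AI}. Uniqueness requires that \emph{no} nonzero state can. As the shapes are unknown, this is needed for every admissible configuration, and not only for generic ones. We know of no earlier result of this kind.

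In the present paper we prove three results.
\begin{enumerate}
\item Among sources \eqref{eq:source} with admissible cells, $h$ determines $\theta$ and $f$. No knowledge of the number of terms, the cells, the points or the intensities is needed (Theorem \ref{thm:blind}).
\item For any finite dimensional space of combinations of points and cells, admissible or not, we characterize uniqueness. A source that produces $h=0$ is always built from discs, points and stripes (Theorem \ref{thm:crit}).
\item Suppose that the cells are admissible and known, that there are no point sources, and that $a$ and the unknown intensities are bounded in $W^{b,\infty}$, with $b$ a nonnegative integer and $2b+2\ge s$. Then the minimax squared error for $\theta$ is $(\log n)^{-s/2+o(1)}$ (Theorem \ref{thm:rate}).
\end{enumerate}
The main step uses the multiplicities of the eigenvalues $\lambda=p^2+q^2$. By means of rational rotations of $\Z^2$, we show that for many $\lambda$ the Fourier coefficients on the single circle $|k|^2=\lambda$ separate the contributions of the edges, corners and points of the source. This reduces the problem to scalar moment problems. The role of corners is reminiscent of the theorem that corners always radiate \cite{Bl}.

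Section 2 contains this main step, and Section 3 the uniqueness theorems. Section 4 measures the ill--posedness. In Section 5 we construct an estimator and find the minimax exponent. Section 6 gives examples.

\section{Fourier coefficients of the source on circles}

The letters $C,c$ denote positive constants which may change from line to line, unless stated otherwise. The substitution $t\mapsto A(t)=\int_0^ta$ replaces $a$ by $1$, $T$ by $A(T)$ and $f$ by $(f/a)\circ A^{-1}$. It preserves the form \eqref{eq:source}, so \emph{we take $a\equiv1$ in all constructions and proofs}.

We extend functions and measures on $\Omega$ to $\mathbb T^2=\R^2/2\pi\Z^2$, oddly in each variable, and put $\widehat g(k)=\int_{\mathbb T^2}e^{-ik\cdot x}g$. With $\phi_{p,q}=\frac2\pi\sin px_1\sin qx_2$ and $g_{p,q}=\int_\Omega\phi_{p,q}g$, we have $\widehat g(p,q)=-2\pi g_{p,q}$. Solving \eqref{eq:heat} mode by mode gives
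\begin{equation}\label{eq:moment}
\widehat{G(|k|^2)}(k)=e^{T|k|^2}\widehat h(k)-\widehat\theta(k),\qquad\text{where}\quad G(z)=\int_0^Te^{zt}f(\cdot,t)\dd t.
\end{equation}
We write $|g|_\lambda=\max\{|\widehat g(k)|:k\in\Z^2,\ |k|^2=\lambda\}$ and identify $\R^2$ with $\mathbb C$.

Let $\PP$ be the complex span of the periodizations of Dirac masses and of indicator functions of cells in $\R^2$. Its elements are called \emph{profiles}. A \emph{profile on $\Omega$} is the odd extension of a real combination of Dirac masses and indicators of cells in $\Omega$. Real spaces are complexified when needed. By Green's formula, the gradient of the nonatomic part of a profile is a sum of measures $J\nu\dd\ell$ on arcs. Here $\nu$ is a unit normal, $\ell$ is arc length and $J$ is a constant jump.

For $v\in\mathbb T^2$ and $r>0$, let $B_{v,r}$ be the periodized indicator of the disc with centre $v$ and radius $r$. Let $B_{v,0}=\delta_v$. Then
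\[
\widehat{B_{v,r}}(k)=e^{-ik\cdot v}\,\mathsf j_r(|k|^2),\qquad\mathsf j_r(z)=\int_{|x|<r}\cos(x_1\sqrt z)\dd x\quad(r>0),\qquad\mathsf j_0=1.
\]
A profile is \emph{striped} if it has no atoms and its gradient is a finite linear combination of measures $\nu\dd\ell$ on closed straight lines of $\mathbb T^2$. Its coefficient at $k\ne0$ vanishes unless $k$ is normal to one of these lines. Let $\PP_0$ be the space of finite sums
\[
g=g_{\rm str}+\sum_{v,r}c_{v,r}B_{v,r},\qquad g_{\rm str}\text{ striped}.
\]
The numbers $c_{v,r}$ are determined by $g$, being its atoms and its jumps across circles. So we can define
\[
\beta_v(g;z)=\sum_rc_{v,r}\,\mathsf j_r(z),\qquad g\in\PP_0.
\]
This is an entire function of $z$, bounded by $Ce^{C\sqrt{|z|}}$.

Let $r_2(\lambda)$ be the number of $k\in\Z^2$ with $|k|^2=\lambda$. A set $\Lambda$ of positive sums of two squares is \emph{thick} if there is $c>0$ such that
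\[
\liminf_{X\to\infty}\frac1X\sum_{\lambda\in\Lambda\cap[\alpha X,\alpha'X]}r_2(\lambda)\ge c(\alpha'-\alpha)\qquad\text{for all }0<\alpha<\alpha'.
\]
In the next two lemmas, $N\ge1$ and $k_0\in\Z^2$ are fixed, and $\equiv$ is congruence modulo $N\Z^2$. A function $\xi\mapsto l\cdot\xi$ with $l\in2\pi\Q^2$ is called \emph{rational linear}.

\begin{lemma}\label{lem:weyl}
Let $H$ be real valued, real analytic and positively homogeneous of degree one in an open convex sector. Let $S$ be a compact Jordan measurable subset of the sector. If $H$ is not rational linear, then
\[
\sum_{w\in RS,\ w\equiv k_0}e^{iH(w)}=o(R^2)\qquad(R\to\infty).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be continuous with compact support in the sector. Shifting $w$ by $N$ in the $j$th coordinate changes $H(w)$ by $N\partial_jH(w/R)+O(1/R)$. Hence
\[
\sum_{w\equiv k_0}\chi(w/R)\big(1-e^{iN\partial_jH(w/R)}\big)e^{iH(w)}=o(R^2),\qquad j=1,2.
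\]
By a partition of unity, $\sum_{w\equiv k_0}\chi(w/R)e^{iH(w)}=o(R^2)$ whenever the support of $\chi$ avoids the relatively closed set $\{\nabla H\in(2\pi/N)\Z^2\}$. This set has measure zero, since otherwise analyticity would make $H$ rational linear. So there are such $\chi$ for which the Riemann integral of $|\mathbf 1_S-\chi|$ is arbitrarily small.
\end{proof}

Let $I$ be a short compact interval of angles. A \emph{phase} on $I$ is a real function $\psi$ that is real analytic and positively homogeneous of degree one near the sector $\{\arg\xi\in I\}$. Put
\[
\rho_\psi(\omega)=(1+\partial_\omega^2)\,\psi(e^{i\omega}).
\]
Then $\rho_\psi$ equals a real constant $c$ exactly when $\psi=c|\xi|+v\cdot\xi$ for some $v\in\R^2$. Two phases are \emph{equivalent} if their difference is $c|\xi|+l\cdot\xi$ with $c\in\R$ and $l\in2\pi\Q^2$.

\begin{lemma}\label{lem:sep}
Let finitely many intervals $I$ be given. For each, let $\Psi_I$ be a finite set of pairwise inequivalent phases on $I$. For each $\psi\in\Psi_I$, let $\mathcal F_\psi\subset C(I)$ be a finite dimensional space. Then there are a thick set $\Lambda$ and a constant $C$ such that, for all $\lambda\in\Lambda$, all $I$ and all $F_\psi\in\mathcal F_\psi$,
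\[
\max_{\psi\in\Psi_I}\|F_\psi\|_\infty\le C\max_{\substack{k\equiv k_0,\ |k|^2=\lambda\\ \arg k\in I}}\Big|\sum_{\psi\in\Psi_I}F_\psi(\arg k)e^{-i\psi(k)}\Big|.
\]
\end{lemma}

\begin{proof}
For each $I$ and $\psi\in\Psi_I$, fix a basis of $\mathcal F_\psi$. Fix also $\dim\mathcal F_\psi$ interior points of $I$ at which the evaluation matrix of this basis is invertible. Invertibility survives small changes of the points. List all these points as $\omega_1,\dots,\omega_m$. Let $I_j$ and $\psi^0_j$ be the interval and the phase for which $\omega_j$ was chosen. Put $\zeta_j=e^{i\omega_j}$ and, for $\arg w$ near $0$,
\[
H_{\boldsymbol\psi}(w)=\sum_{j=1}^m\psi_j(\zeta_jw),\qquad\boldsymbol\psi=(\psi_1,\dots,\psi_m)\in\Psi_{I_1}\times\dots\times\Psi_{I_m}.
\]

\emph{Choice of rotations.} The numbers $z/\bar z$ with $z\in1+N\Z[i]$ are dense in the unit circle. We move $\zeta_1,\dots,\zeta_m$, in this order, to nearby numbers $z_j/\bar z_j$ of this form. We claim that this can be done so that no difference $H_{\boldsymbol\psi}-H_{\boldsymbol\psi'}$ with $\boldsymbol\psi\ne\boldsymbol\psi'$ is rational linear.

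Let $j$ be the last index with $\psi_j\ne\psi_j'$, and let $\varphi=\psi_j-\psi_j'$. The difference is $\varphi(\zeta_jw)$ plus a function fixed by the earlier choices. It suffices to show that only finitely many $\zeta_j$ must be avoided. Suppose first that $\rho_\varphi$ is not constant. Linearity of the difference prescribes the value $\rho_\varphi(\omega_j)$, and by analyticity this value is taken finitely often. Otherwise $\varphi=c|\xi|+v\cdot\xi$ with $v\notin2\pi\Q(i)$, and $\varphi(\zeta w)=c|w|+(\bar\zeta v)\cdot w$. Two bad values $\zeta\ne\zeta'$ in $\Q(i)$ would give $(\bar\zeta-\bar\zeta')v\in2\pi\Q(i)$, which is impossible. The claim follows.

\emph{A determinant.} Put $Q=\prod_j|z_j|^2$. Each $Q\zeta_j$ lies in $1+N\Z[i]$. So for $w\equiv k_0$, the points $k_j=Q\zeta_jw$ are lattice points congruent to $k_0$, all on the circle $|k|=Q|w|$.

Form an $m\times m$ matrix whose columns are indexed by the triples $(I,\psi,F)$, with $F$ in the basis of $\mathcal F_\psi$. The entry in row $j$ is $F(\arg k_j)e^{-i\psi(k_j)}$ if $I=I_j$, and $0$ otherwise. The entries are bounded, and the determinant has the form
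\[
D(w)=\sum_{\boldsymbol\psi}D_{\boldsymbol\psi}(\arg w)\,e^{-iQH_{\boldsymbol\psi}(w)}
\]
with continuous $D_{\boldsymbol\psi}$. Up to sign, $D_{\boldsymbol\psi^0}(0)$ is the product of the evaluation determinants. Hence $|D_{\boldsymbol\psi^0}|^2\ge c_0>0$ on some interval $[-\varepsilon,\varepsilon]$.

Let $S=\{|\arg w|\le\varepsilon,\ \alpha\le Q^2|w|^2\le\alpha'\}$, and average $|D(w)|^2$ over the points $w\equiv k_0$ of $\sqrt XS$. The cross terms tend to zero by Lemma \ref{lem:weyl}, after uniform approximation of their coefficients by step functions. So the lower limit of the average is at least $c_0$. As $D$ is bounded, $|D(w)|^2\ge c_0/2$ for a proportion of these points which, for large $X$, is bounded below independently of $\alpha,\alpha'$. The number of points is asymptotic to $c(\alpha'-\alpha)X$. Hence the numbers $\lambda=|Qw|^2$ with $w\equiv k_0$, $|\arg w|\le\varepsilon$ and $|D(w)|^2\ge c_0/2$ form a thick set. For these $w$ the matrix has a bounded inverse. It is block diagonal with respect to $I$, and the lemma follows.
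\end{proof}

Given $N$, put $L=(2\pi/N)\Z^2$ and
\[
\Pi_{k_0}g=N^{-2}\sum_{l\in L/2\pi\Z^2}e^{ik_0\cdot l}g(\cdot-l).
\]
This projection keeps the Fourier coefficients with $k\equiv k_0$ and removes the others. It preserves $\PP$ and $\PP_0$, and the $N^2$ projections sum to the identity.

\begin{proposition}\label{prop:circ}
Let $V\subset\PP$ be finite dimensional and let $V_0=V\cap\PP_0$. There are integers $N,M$ and, for each $k_0$ modulo $N$, a thick set $\Lambda_{k_0}$ with the following properties.
\begin{enumerate}
\item[(i)] If $\mathcal L$ is a linear functional on $\Pi_{k_0}V$ that vanishes on $(\Pi_{k_0}V)\cap\PP_0$, then
\[
|\mathcal L(\Pi_{k_0}g)|\le C_{\mathcal L}\,\lambda^M|g|_\lambda\qquad(g\in V,\ \lambda\in\Lambda_{k_0}).
\]
The common kernel in $V$ of all these functionals $\mathcal L\Pi_{k_0}$ is $V_0$.
\item[(ii)] $|\beta_v(\Pi_{k_0}g;\lambda)|\le C|g|_\lambda$ for $g\in V_0$, $v\in\mathbb T^2$ and $\lambda\in\Lambda_{k_0}$.
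\end{enumerate}
\end{proposition}

\begin{proof}
The statement on the common kernel follows from $g=\sum_{k_0}\Pi_{k_0}g$. We prove the inequalities in four steps.

\emph{Step 1: choice of $N$.} Modulo $2\pi\Z^2$, the jumps and atoms of all elements of $V$ lie on finitely many arcs and points. Cut the arcs so that each is either a segment, or has nonzero curvature in its interior and turns by less than $\pi$. Call an arc \emph{round} if it lies on a circle or a line.

For a curved arc $e$, the nonzero vectors normal to $e$ at an interior point form two opposite convex sectors. On each sector this point $x_e(\xi)$ is unique and analytic in $\xi$. The function $\psi_e(\xi)=x_e(\xi)\cdot\xi$ satisfies $\nabla\psi_e=x_e$, and $|\rho_{\psi_e}|$ is the radius of curvature at $x_e$.

Let $Z$ consist of the endpoints of the arcs, the atoms and the centres of the circular arcs. Consider the vectors $l\in2\pi\Q^2$ that are differences of points of $Z$, or that occur in an identity $\psi_e-\psi_{e'}=c|\xi|+l\cdot\xi$ on an open set. By analyticity there are finitely many. Choose $N$ so that all of them lie in $L$.

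Now cut the arcs at all points of $Z+L$. Two analytic arcs with infinitely many common points share a subarc, and then they coincide until one of them ends. Therefore any two $L$--translates of the new arcs are equal or meet in a finite set. Let $\mathcal A$ contain one new arc from each class modulo $L$. Let $Z'\subset Z$ contain one point from each class modulo $L$.

\emph{Step 2: the quantities to be estimated.} Fix $k_0$ and put $W=\Pi_{k_0}V$. Every $g\in W$ satisfies $g(\cdot+l)=e^{ik_0\cdot l}g$ for $l\in L$. So, for $k\equiv k_0$, all $L$--translates of an arc or atom contribute equally to $\widehat g(k)$. For $k\ne0$ we obtain
\begin{equation}\label{eq:edges}
\widehat g(k)=\sum_{v\in Z'}m_v(g)e^{-ik\cdot v}+\sum_{e\in\mathcal A}J_e(g)K_e(k),\qquad K_e(\xi)=\frac1{i|\xi|^2}\int_e(\xi\cdot\nu)e^{-i\xi\cdot x}\dd\ell.
\end{equation}
Here $m_v(g)$ and $J_e(g)$ are $N^2$ times the mass at $v$ and the jump across $e$.

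A circle or line through $v\in Z'$ is specified by its unit tangent $e^{i\gamma}$ at $v$, with $0\le\gamma<\pi$, and its signed curvature $\kappa$. Orient it by this tangent, and let $\nu$ be $i$ times the unit tangent. Let $d_{v,\gamma,\kappa}(g)$ be $N^2$ times the jump across it just after $v$, minus $N^2$ times the jump just before $v$. Only finitely many of these functionals are nonzero on $W$. Let $p\ge1$ bound their number, and put
\[
\|g\|_*=\sum_{e\text{ not round}}|J_e(g)|+\sum_{v,\gamma,\kappa}|d_{v,\gamma,\kappa}(g)|.
\]

The kernel of this seminorm is $W_0=W\cap\PP_0$. It clearly contains $W_0$. Conversely, if $\|g\|_*=0$, then $g$ jumps only across circles and lines, and the jump is constant along each. A line with nonzero jump contains two $2\pi\Z^2$--translates of the same segment, so it closes up in $\mathbb T^2$. Subtracting the atoms and multiples of discs therefore leaves a striped profile. Choose a complement $W_1$ of $W_0$ in $W$. Then $\|\cdot\|_*$ is a norm on $W_1$.

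\emph{Step 3: asymptotic expansion.} Remove from the unit circle the directions normal to an arc of $\mathcal A$ at one of its endpoints. Choose a short compact interval $I$ in each remaining component. Each curved arc then has a phase $\psi_e$ on at least one $I$.

Let $\xi=Re^{i\omega}$ with $\omega\in I$. By stationary phase \cite[Section 7.7]{Ho} and integration by parts, $K_e(\xi)$ has a complete expansion as $R\to\infty$, uniformly in $\omega$. If $\xi$ is normal to $e$ somewhere, the stationary point contributes
\begin{equation}\label{eq:stat}
e^{-i\psi_e(\xi)}R^{-3/2}\Big(C_e|\rho_{\psi_e}(\omega)|^{1/2}+\sum_{j\ge1}a_{e,j}(\omega)R^{-j}\Big),
\end{equation}
where $C_e\ne0$ is a complex constant on $I$. For a circular arc, $\psi_e=v\cdot\xi\pm r|\xi|$ with $v\in Z$, and by rotation invariance all coefficients are independent of $\omega$.

Each endpoint $v$ contributes $e^{-i\xi\cdot v}$ times a series in $1/R$ that starts with $R^{-2}$. For a round arc leaving $v$ with data $(\gamma,\kappa)$, this series is
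\begin{equation}\label{eq:end}
\sum_{j\ge0}(iR)^{-j-2}(-\kappa)^j\,\mathsf S_j(\omega-\gamma),\qquad\mathsf S_j(y)=\Big(\frac1{\cos y}\frac{\mathrm d}{\mathrm dy}\Big)^j\tan y.
\end{equation}
Indeed, with $y=\omega-\gamma-\kappa\ell$ we have $\xi\cdot\nu=R\sin y$ and $\partial_\ell(\xi\cdot x)=R\cos y$, and repeated integration by parts gives \eqref{eq:end}. For an arc arriving at $v$, the sign is reversed. The poles of $\mathsf S_j$ are the points of $\pi/2+\pi\Z$, and they have order exactly $2j+1$. Hence the constant $1$ and the functions $\mathsf S_j(\cdot-\gamma)$, for distinct pairs $(j,\gamma)$, are linearly independent on every interval.

Write $g=g_1+g_0$ with $g_1\in W_1$ and $g_0\in W_0$. Let $k\equiv k_0$, $|k|=R$ and $\arg k\in I$. The lines in the striped part of $g_0$ are parallel to segments of $\mathcal A$, so they are not normal to $k$. The centres of its discs and its atoms lie in $Z+L$, and $\beta_{v+l}(g_0;z)=e^{ik_0\cdot l}\beta_v(g_0;z)$. Thus, exactly,
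\begin{equation}\label{eq:g0}
\widehat{g_0}(k)=N^2\sum_{v\in Z'}\beta_v(g_0;R^2)e^{-ik\cdot v}.
\end{equation}
Expand \eqref{eq:edges} for $g_1$, add \eqref{eq:g0}, and collect equivalent phases. By Step 1, the exponentials of two equivalent phases differ by a factor $e^{-icR-il\cdot k_0}$, with $c\in\R$ and $l\in L$. This factor does not depend on $\arg k$. We get
\begin{equation}\label{eq:exp}
\widehat g(k)=\sum_{\psi\in\Psi_I}F_\psi(\arg k)e^{-i\psi(k)}+O(R^{-p-2}\|g\|_*).
\end{equation}
Here $\Psi_I$ consists of the phases $v\cdot\xi$, $v\in Z'$, and of one phase from each class of phases $\psi_e$ with $e$ not round. These phases are pairwise inequivalent. The amplitudes $F_\psi$ depend on $g$ and $R$, but they lie in fixed finite dimensional spaces. By Lemma \ref{lem:sep}, for $\lambda=R^2$ in a thick set and for all $I$ and $\psi$,
\[
\|F_\psi\|_\infty\le C\mathcal R,\qquad\mathcal R:=|g|_\lambda+R^{-p-2}\|g\|_*.
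\]

\emph{Step 4: recovery of the jumps.} Consider a class of arcs that are not round, with $\psi_e=\psi+c_e|\xi|+l_e\cdot\xi$ and $l_e\in L$. The numbers $c_e$ are distinct. Indeed, $c_e=c_{e'}$ gives $x_e=x_{e'}+l_e-l_{e'}$ on a sector, so $e=e'$ by the choice of $\mathcal A$. The values of $\rho_\psi$ fill an interval, and square roots with distinct branch points are linearly independent. So the functions $|\rho_\psi+c_e|^{1/2}$ are linearly independent on $I$. For large $R$, \eqref{eq:stat} now gives $\|F_\psi\|_\infty\ge cR^{-3/2}\max|J_e(g)|$, with the maximum taken over the class. Hence
\[
|J_e(g)|\le CR^{3/2}\mathcal R\qquad\text{for every arc $e$ that is not round}.
\]
In particular, the endpoints of these arcs contribute $O(\mathcal R)$ to the amplitudes of the linear phases. Atoms, stationary points of circular arcs, and \eqref{eq:g0} contribute constants in $\omega$. So the amplitude of $v\cdot\xi$ equals
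\[
\text{constant}+\sum_{j<p}\sum_\gamma(iR)^{-j-2}\,\mathsf S_j(\omega-\gamma)\sum_\kappa(-\kappa)^jd_{v,\gamma,\kappa}(g)+O(\mathcal R).
\]
By linear independence, each inner sum is $O(R^{p+1}\mathcal R)$. A Vandermonde matrix then gives $|d_{v,\gamma,\kappa}(g)|\le CR^{p+1}\mathcal R$. Altogether,
\[
\|g\|_*\le CR^{p+1}|g|_\lambda+CR^{-1}\|g\|_*.
\]
After deleting finitely many $\lambda$, we can absorb the last term. Since $|\Pi_{k_0}g|_\lambda\le|g|_\lambda$ for $g\in V$, this proves (i). For (ii), apply Lemma \ref{lem:sep}, with the same thick set, to the exact formula \eqref{eq:g0}.
\end{proof}

\section{The uniqueness of the solution}

We first need two arithmetic facts.

\begin{lemma}\label{lem:arith}
For large $r$ the following hold.
\begin{enumerate}
\item[(a)] A given thick set has at least $r(\log r)^{-5/6}$ elements in $[r/2,9r/16]$.
\item[(b)] If $S\subset[0,r]$ is a union of $q$ intervals and has measure $|S|$, then
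\[
\sum_{\lambda\in S}r_2(\lambda)\le C\sqrt{r\,(|S|+q\log r)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $F=(r_2/4)^{3/2}$ is multiplicative, with $0\le F(p^j)\le(j+1)^{3/2}$ at prime powers. For such functions, \cite[Theorem 01]{HT} gives
\[
\sum_{\lambda\le r}F(\lambda)\le\frac{Cr}{\log r}\sum_{\lambda\le r}\frac{F(\lambda)}\lambda.
\]
We have $F(p)=2^{3/2}$ for $p\equiv1$ and $F(p)=0$ for $p\equiv3\pmod4$. By the Euler product and Mertens' estimate, the last sum is $O((\log r)^{\sqrt2})$. If the thick set has $m$ elements in the interval, H\"older's inequality gives
\[
cr\le m^{1/3}\big(r(\log r)^{\sqrt2-1}\big)^{2/3}.
\]
Since $2\sqrt2-2<5/6$, (a) follows.

(b) We count the pairs $k,k'\in\Z^2$ with $|k|^2,|k'|^2\le r$ and $\big||k|^2-|k'|^2\big|\le\log r$. There are $O(r)$ pairs with $k=k'$. Otherwise write $k-k'=dm$, with $m\in\Z^2$ primitive, $d\ge1$ and $d|m|\le2\sqrt r$. Then $k+k'$ lies on one of at most $1+2d^{-1}\log r$ lines orthogonal to $m$. Each line has $O(\sqrt r/|m|)$ lattice points of norm at most $2\sqrt r$. Summing over $m$ and then over $d$ gives $O(r\log r)$ pairs.

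Divide $[0,r]$ into windows of length $\log r$. The set $S$ meets at most $|S|/\log r+2q$ of them. The Cauchy--Schwarz inequality over these windows gives (b).
\end{proof}

The next lemma is a quantitative form, for thick sets, of the theorem on bounded moments \cite{MRN}.

\begin{lemma}\label{lem:type}
Let $\Lambda$ be thick and $0<\eta<1$. There is $X_0$ such that the following holds for $X\ge X_0$. Suppose that $\Phi$ is holomorphic with $|\Phi(z)|\le e^{T\Re z}$ in $\{\Re z>0\}$, and that $|\Phi|\le1$ on $\Lambda\cap[1,X]$. Then, with $r_1=X^{1-\eta}$,
\[
|\Phi(z)|\le\exp\big(\Re z/\log^2r_1\big)\qquad(\Re z>0,\ |z|<r_1).
\]
\end{lemma}

\begin{proof}
Let $D_r=\{|z|<r,\ \Re z>0\}$. Let $\tau(r)\in[0,T]$ be the least $\tau\ge0$ such that $|\Phi|\le e^{\tau\Re z}$ in $D_r$. This function is nondecreasing. Put $\delta=(\log r)^{-5/6}$. We claim that, for large $r\le X$,
\begin{equation}\label{eq:step}
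\tau(r)\ge(\log r)^{-2}\quad\Longrightarrow\quad\tau(r/4)\le(1-c\delta)\,\tau(r).
\end{equation}

Put $\tau=\tau(r)$, $\Psi=e^{-\tau z}\Phi$, $J=[r/2,9r/16]$ and $q=\lfloor\delta\tau r/T\rfloor$. Then $2\le q\le\delta r$. By Lemma \ref{lem:arith}(a), we can choose $q$ points of $\Lambda\cap J$ with gaps at least $\delta r/(2q)$. At these points $|\Psi|\le e^{-\tau r/2}$. On $J$, the moduli of their Lagrange polynomials sum to at most
\[
\Big(\frac q{8\delta}\Big)^{q-1}\frac{2^{q-1}}{(q-1)!}\le\delta^{-q}.
\]
Since $|\Psi|\le1$ on the circle $|z-r/2|=7r/16$, Hermite's formula bounds the interpolation error on $J$ by $\frac76\,6^{-q}$. For large $r$ we have $q\log(6/\delta)\le\tau r/2$. Therefore
\[
|\Psi|\le\delta^{-q}e^{-\tau r/2}+\tfrac76\,6^{-q}\le2^{-q}\qquad\text{on }J.
\]
By scaling and Hopf's lemma, the harmonic measure of $J$ in $D_r\setminus J$ is at least $c\Re z/r$ at every $z\in D_{r/4}$. So $|\Psi(z)|\le e^{-cq\Re z/r}$ there, which proves \eqref{eq:step}.

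If $\tau(r_1)>(\log r_1)^{-2}$, then \eqref{eq:step} applies at every $r\in[r_1,X]$. Iterating it about $\eta\log X/\log4$ times gives $\tau(r_1)\le T\exp(-c\eta(\log X)^{1/6})$. For large $X$ this is a contradiction.
\end{proof}

\begin{corollary}\label{cor:order}
Let $\Phi$ be entire, with $|\Phi(z)|\le C\exp\big(T\max(\Re z,0)+C\sqrt{|z|}\big)$. If $\Phi$ is polynomially bounded on a thick set, then it has order at most $1/2$.
\end{corollary}

\begin{proof}
For $C_1$ large, Lemma \ref{lem:type} applies to $C_1^{-1}e^{-C_1\sqrt z}\Phi(z)$ for all large $X$. Letting $X\to\infty$ shows that this function is bounded in the right half--plane.
\end{proof}

We can now characterize uniqueness.

\begin{theorem}\label{thm:crit}
Let $V$ be a finite dimensional space of profiles on $\Omega$, and let $V_0=V\cap\PP_0$.
\begin{enumerate}
\item[(a)] If $\theta\in L^2(\Omega)$, $f\in L^1(0,T;V)$ and $h=0$, then $f(\cdot,t)\in V_0$ for almost every $t$.
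\item[(b)] The map $(\theta,f)\mapsto h$ is injective on $L^2(\Omega)\times L^1(0,T;V)$ if and only if, for some $z\in\R$, the map $g\mapsto(\beta_v(g;z))_{v\in\mathbb T^2}$ is injective on $V_0$. If this condition fails, then $h$ does not even determine $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following fact. If $\mu\in L^1(0,T)$ and $\int_0^Te^{zt}\mu(t)\dd t$ has order at most $1/2$, then $\mu=0$. Indeed, this function is bounded on the imaginary axis, so it is constant by the Phragm\'en--Lindel\"of principle. It tends to zero as $z\to-\infty$.

(a) By \eqref{eq:moment}, $|G(\lambda)|_\lambda$ is bounded. By Proposition \ref{prop:circ}(i) and Corollary \ref{cor:order}, each function $\mathcal L(\Pi_{k_0}G(z))$ has order at most $1/2$. Hence $\mathcal L(\Pi_{k_0}f(\cdot,t))=0$ almost everywhere. Finitely many of these functionals have common kernel $V_0$, and (a) follows.

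(b) Assume the condition, and let $h=0$. By (a), $G$ takes values in $V_0$. By Proposition \ref{prop:circ}(ii) and Corollary \ref{cor:order}, each $\beta_v(\Pi_{k_0}G(z);z)$ has order at most $1/2$. Summing over $k_0$, so has $\beta_v(G(z);z)$.

Fix a basis $(g_j)$ of $V_0$. The matrix $(\beta_v(g_j;z))_{v,j}$ has a minor $D(z)\not\equiv0$ of size $\dim V_0$. By Cramer's rule, $D(z)G(z)$ has order at most $1/2$. An entire quotient of two functions of order at most $1/2$ has order at most $1/2$. So $f=0$, and then $\theta=0$ by \eqref{eq:moment}.

Now assume that the condition fails. Then all minors of size $\dim V_0$ vanish identically. From the minors of the largest nonvanishing size we obtain an entire $V_0$--valued function $g(z)\not\equiv0$, with real Taylor coefficients, such that
\[
\|g(z)\|\le Ce^{C\sqrt{|z|}},\qquad\beta_v(g(z);z)=0\quad\text{for all $v$ and $z$}.
\]
If the matrix is zero, we take $g$ constant. Thus $\widehat{g(|k|^2)}(k)=0$ unless $k$ is a nonzero multiple of one of finitely many primitive vectors $k_j$, the normals to the stripes. Multiply $g(z)$ by $\prod_jz^{-1/2}\sin(\pi\sqrt z/|k_j|)$. The new function has the same properties, and $\widehat{g(|k|^2)}(k)=0$ for every $k$.

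Write $g(z)=\sum_m\gamma_mz^m$, so that $\|\gamma_m\|\le C^{m+1}/(2m)!$. Let $\chi\ne0$ be a real function of Gevrey class $3/2$ with compact support in $(0,T)$. The series $f=\sum_m(-1)^m\chi^{(m)}(t)\gamma_m$ converges uniformly, and
\[
G(z)=g(z)\int_0^Te^{zt}\chi(t)\dd t.
\]
So $f\ne0$, and by \eqref{eq:moment} the pair $(0,f)$ gives $h=0$. Its solution has $u(\cdot,t_0)\ne0$ for some $t_0\in(0,T)$. This function is in $L^2$, since its Fourier coefficients are $O(|k|^{-2})$. Take it as initial value, with the source $f(\cdot,t_0+t)$ continued by zero. This gives $h=0$ with $\theta\ne0$.
\end{proof}

Our main theorem follows.

\begin{theorem}\label{thm:blind}
Let $\theta,\theta'\in L^2(\Omega)$. Let $f,f'$ be sources of the form \eqref{eq:source} with admissible cells; their numbers of terms, cells, points and intensities may all differ. If the corresponding solutions of \eqref{eq:heat} agree at time $T$, then $\theta=\theta'$ and $f(\cdot,t)=f'(\cdot,t)$ for almost every $t$.
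\end{theorem}

\begin{proof}
Let $V$ be spanned by the indicators and Dirac masses occurring in $f$ and $f'$, and let $g\in V_0$. Since $g$ has no jump across a circular arc, $c_{v,r}=0$ for $r>0$.

Suppose that $g_{\rm str}$ has a nonzero jump across a line. If the line is parallel to an axis, the odd symmetry of $g$ makes the jump an odd function along the line. This is impossible for a nonzero constant. If the line is oblique, it crosses $\{x_1\in\pi\Z\}$. Near a crossing point it is covered by finitely many closed segments, which are reflections and translates of boundary segments of the cells. One of them contains the crossing point. This contradicts admissibility.

So $g_{\rm str}$ is constant, and being odd, it is zero. Hence $V_0$ consists of combinations of Dirac masses. For these, $\beta_v(g;z)$ is the mass at $v$, and Theorem \ref{thm:crit}(b) applies.
\end{proof}

In the language of control, finitely many point actuators and admissible cells steer no nonzero state of the square to zero, in any time.

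\section{The ill--posedness of the problem}

In this section and the next, $V\ne\{0\}$ is a known finite dimensional space of profiles on $\Omega$ \emph{without atoms}, such that $V\cap\PP_0=\{0\}$. By the last proof, the span of the indicators of any finite nonempty family of admissible cells is such a space. Fix an integer $b\ge0$ and numbers $s,E>0$. Assume that $a\in W^{b,\infty}(0,T)$, and put
\[
\|\theta\|_s^2=\sum_{p,q\ge1}(p^2+q^2)^s|\theta_{p,q}|^2,\qquad\CC=\big\{(\theta,f):\ \|\theta\|_s\le E,\ \|f\|_{W^{b,\infty}(0,T;V)}\le E\big\}.
\]
We write $\|\theta\|$ for the norm in $L^2(\Omega)$. The reduction to $a\equiv1$ replaces the norm of $f$ by an equivalent norm, so it affects only constants.

For a known source, a final temperature of size $e^{-cX}$ can hide only eigenvalues of order $X$ and above. We show that an unknown source can hide eigenvalues close to $\sqrt X$.

\begin{lemma}\label{lem:fresnel}
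There is an entire function $\Phi$ such that $|\Phi(z)|\le Ce^{|z|^2}$, $|\Phi(12)|>1$, and $|\Phi|\le1/2$ on $\{\Re z\le0\}\cup[24,\infty)$.
\end{lemma}

\begin{proof}
The Mittag--Leffler function $F(z)=\frac2{\sqrt\pi}\int_0^\infty e^{2zt-t^2}\dd t$ satisfies $|F|\le1$ for $\Re z\le0$, and
\[
F(z)+F(-z)=2e^{z^2},\qquad F'(z)=2zF(z)+2/\sqrt\pi.
\]
So $\Psi(z)=F(e^{-i\pi/4}z)$ has modulus at most $3$ outside the open first quadrant. Moreover $|\Psi(12)|\ge1$ and $|\Psi'(12)|\ge22$. Take $\Phi(z)=(\Psi(z)-\Psi(12))/(z-12)$.
\end{proof}

\begin{proposition}\label{prop:lower}
For every large $X$ there is $(\theta,f)\in\CC$ with
\[
\|h\|_\infty\le e^{-TX/4},\qquad\|\theta\|^2\ge cX^{-s/2}(\log X)^{-2s}.
\]
\end{proposition}

\begin{proof}
Put $Y=\sqrt X\log^2X$, $m=\lceil\log^2X\rceil$ and
\[
\Xi(\zeta)=\Phi\big(X(\zeta-1)/Y\big)^m=\sum_{j\ge0}c_j\zeta^j.
\]
On the unit disc $|\Xi|\le2^{-m}$, so $|c_j|\le2^{-m}$. For $|\zeta|\le e^2$ we have $\log|\Xi|\le CX/\log^2X$. Hence $P(\zeta)=\sum_{j\le TX/4}c_j\zeta^j$ satisfies $|\Xi-P|\le e^{-TX/5}$ for $|\zeta|\le e$.

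Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Put
\[
\mu(t)=X\sum_{j\le TX/4}c_j\,\chi(Xt-j),\qquad\Gamma(\lambda)=\int_0^Te^{\lambda t}\mu(t)\dd t=P(e^{\lambda/X})\int_0^1e^{\lambda t/X}\chi(t)\dd t.
\]
The function $\mu$ is supported in $[0,T/2]$, and $\|\mu\|_{W^{b,\infty}}\le C2^{-m}X^{b+1}$. For $0\le\lambda\le X$ the last integral lies in $[1,e]$. By Lemma \ref{lem:fresnel}, there is a fixed $\varepsilon>0$ such that
\[
|\Gamma(\lambda)|\le C2^{-m}\quad(24Y\le\lambda\le X),\qquad|\Gamma(\lambda)|\ge\tfrac12\quad(|\lambda/Y-12|\le\varepsilon).
\]

Fix $g\in V\setminus\{0\}$ and let $f=\mu g$. Put $\theta_{p,q}=-\Gamma(p^2+q^2)g_{p,q}$ for $p^2+q^2\le X$, and $\theta_{p,q}=0$ otherwise. By \eqref{eq:moment}, $h_{p,q}=0$ for $p^2+q^2\le X$, and
\[
|h_{p,q}|\le C\|\mu\|_\infty\,e^{-T(p^2+q^2)/2}\qquad(p^2+q^2>X).
\]
Since $g\notin\PP_0$, Proposition \ref{prop:circ}(i) gives $|g|_\lambda\ge c\lambda^{-M}$ on a thick set. For large $X$ this set meets $\{|\lambda/Y-12|\le\varepsilon\}$, so $\|\theta\|\ge cX^{-M}$. Replace $(\theta,f)$ by its real or imaginary part, keeping a lower bound of this form.

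As $2^{-m}$ decays faster than any power of $X$,
\[
\|\theta\|_s^2\le(24Y)^s\|\theta\|^2+C4^{-m}X^s\le2(24Y)^s\|\theta\|^2.
\]
Finally, multiply the pair by $E/\|\theta\|_s$, which is at most $CX^M$. For large $X$ the new pair lies in $\CC$, and it satisfies $\|h\|_\infty\le e^{-TX/4}$ and $\|\theta\|^2\ge cY^{-s}$.
\end{proof}

\section{Estimators and convergence results}

We use the discrete Fourier coefficients of \cite{MKTT},
\[
\widetilde h_{p,q}=\frac{\pi^2}{n^2}\sum_{i,j=1}^nd_{ij}\,\phi_{p,q}(x_{ij}).
\]
Since the source cannot be subtracted, we fit it together with the initial temperature. Let $h[\theta',f']$ be the final temperature produced by $(\theta',f')$, and put
\[
\mathcal J(\theta',f')=\sum_{p^2+q^2\le X_n}\big(\widetilde h_{p,q}-h[\theta',f']_{p,q}\big)^2,\qquad X_n=\frac{\log n}{2A(T)}.
\]
Let $(\widetilde\theta_n,\widetilde f_n)\in\CC$ minimize this convex functional to within $1/n$. To make the choice measurable, take the first such pair in a fixed sequence in $\CC$ whose coefficient vectors are dense among those of $\CC$.

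The analysis rests on the following improvement of Lemma \ref{lem:type}. Its exponent $1/2$ comes from the quadratic decay of harmonic measure at a right angle.

\begin{lemma}\label{lem:sqrt}
Let $\Lambda$ be thick and $0<\eta<1/2$. There is $X_0$ such that the following holds for $X\ge X_0$. If $\Phi$ is entire, $|\Phi(z)|\le e^{T\max(\Re z,0)}$, and $|\Phi|\le1$ on $\Lambda\cap[1,X]$, then $|\Phi(z)|\le3e$ for $|z|\le X^{1/2-\eta}$.
\end{lemma}

\begin{proof}
Put $\mathfrak m(r)=\max_{|z|\le r}\log^+(|\Phi(z)|/3)$. We claim that there is an absolute constant $C_0$ such that, for each fixed $K\ge8$ and all $r\le X$ that are large in terms of $K$ and $\Lambda$,
\begin{equation}\label{eq:contract}
\mathfrak m(r)\le r/\log^2r\quad\Longrightarrow\quad\mathfrak m(r/K)\le C_0K^{-2}\,\mathfrak m(r).
\end{equation}
We may assume $\mathfrak m=\mathfrak m(r)>0$. The function $U(z)=\mathfrak m^{-1}\log^+(|\Phi(rz)|/3)$ is subharmonic. In the unit disc it takes values in $[0,1]$, and it vanishes for $\Re z\le0$.

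Let $P$ be the Taylor polynomial of $\Phi$ of degree $\lceil2\mathfrak m\rceil+2$. By Cauchy's estimates, $|\Phi-P|\le1$ for $|z|\le r/2$. The set $S=\{x\in[0,\frac12]:|P(rx)|\le2\}$ is a union of $O(r/\log^2r)$ intervals. It contains $r^{-1}\Lambda\cap[0,\frac12]$, and $U=0$ on $S$. Divide $[0,\frac12]$ into intervals $J$ of a fixed small length $\varepsilon$. For large $r$, thickness and Lemma \ref{lem:arith}(b) give
\[
c\varepsilon r\le C\sqrt{r^2|S\cap J|+r^2/\log r},\qquad\text{hence}\qquad|S\cap J|\ge c\varepsilon^2.
\]

By the Riesz decomposition in $\{|z|<3/4\}$, we have $U=H+\int\log|\cdot-\zeta|\dd\varrho(\zeta)$ with $H$ harmonic. The mass of $\varrho$ and the Lipschitz constant of $H$ on $[0,\frac12]$ are bounded by absolute constants. Compare the means of $\log|\cdot-\zeta|$ over $J$ and over $S\cap J$. If $\operatorname{dist}(\zeta,J)\ge\varepsilon$, they differ by at most $\varepsilon/\operatorname{dist}(\zeta,J)$. For the at most four other intervals, both means are $O(\log(1/\varepsilon))$. Multiply by $\varepsilon$, sum over $J$, and use $U=0$ on $S$. This gives
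\[
\int_0^{1/2}U(x)\dd x\le C\varepsilon\log(1/\varepsilon).
\]
As $\varepsilon$ is arbitrary, this integral is $o(1)$ as $r\to\infty$, uniformly in $\Phi$.

Consider the two quarter discs of radius $1/2$ in the right half--plane. In each, the harmonic measure of the circular side is at most $C|z|^2$. The Poisson kernel of the real side is at most $1/(\pi|\Im z|)$. Therefore
\[
U(z)\le C|z|^2+\min\{1,\,o(1)/|\Im z|\}\qquad(|z|<1/2).
\]
The mean value inequality on discs of radius $1/K$ gives $U\le4CK^{-2}+o(1)$ for $|z|\le1/K$. This proves \eqref{eq:contract}.

Choose $K$ with $C_0\le K^\eta$. By Lemma \ref{lem:type}, the hypothesis of \eqref{eq:contract} holds at $r_1=X^{1-\eta}$. Since $C_0K^{-2}\le K^{-1}$, it passes from $r$ to $r/K$. Iterate $j$ times, where $K^j\le\sqrt X<K^{j+1}$. For large $X$ we get
\[
\mathfrak m(X^{1/2-\eta})\le r_1K^{-j(2-\eta)}\le K^2X^{-\eta/2}\le1.\qedhere
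\]
\end{proof}

\begin{proposition}\label{prop:stab}
Let $s\le2b+2$ and $0<\eta<1/4$. For large $X$, every $(\theta,f)\in2\CC$ with
\[
\sum_{p^2+q^2\le X}h_{p,q}^2\le6e^{-2TX}
\]
satisfies $\|\theta\|^2\le C_\eta X^{-s(1/2-2\eta)}$.
\end{proposition}

\begin{proof}
By \eqref{eq:moment}, $|G(\lambda)|_\lambda\le C$ for $\lambda\le X$. Since $V\cap\PP_0=\{0\}$, finitely many functionals $\mathcal L\Pi_{k_0}$ from Proposition \ref{prop:circ}(i) span the dual of $V$. Apply Lemma \ref{lem:sqrt} to each function $\mathcal L(\Pi_{k_0}G(z))/(CX^M)$. We obtain $\|G(z)\|\le CX^M$ for $|z|\le X^{1/2-\eta}$.

Put $Y=X^{1/2-2\eta}$. By Cauchy's estimates, the Taylor polynomial $P(z)=\sum_{j\le d}P_jz^j$ of $G$, of a large fixed degree $d$, satisfies
\[
\|G(z)-P(z)\|\le CX^{M-\eta d}\le CY^{-b-1}\qquad(|z|\le Y).
\]
For $z\in[-Y,-Y/2]$, integrate $b$ times by parts in the definition of $G$. This gives $z^bG(z)=Q(z)+O(1/Y)$, where $Q$ is a polynomial of degree less than $b$, and $Q=0$ if $b=0$. So $z^bP-Q=O(1/Y)$ on this segment.

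All norms on polynomials of degree at most $b+d$ in the variable $z/Y$ are equivalent. Also, $z^bP$ and $Q$ have no power of $z$ in common. Hence $\|P_j\|\le CY^{-b-1-j}$, and so
\[
\|G(z)\|\le CY^{-b-1}\qquad(|z|\le Y).
\]
Expand $G$ in a basis of $V\subset L^2(\Omega)$. Then \eqref{eq:moment} and Bessel's inequality give
\[
\sum_{p^2+q^2\le Y}\theta_{p,q}^2\le12e^{2T(Y-X)}+CY^{-2b-2}\le CY^{-s}.
\]
The other coefficients contribute at most $4E^2Y^{-s}$.
\end{proof}

We can now determine the minimax exponent.

\begin{theorem}\label{thm:rate}
Let $V\ne\{0\}$ be a known finite dimensional space of profiles on $\Omega$ without atoms, with $V\cap\PP_0=\{0\}$. Let $b\ge0$ be an integer, $a\in W^{b,\infty}(0,T)$ and $0<s\le2b+2$. For every $\varepsilon>0$ and all large $n$,
\[
\frac{c}{(\log n)^{s/2}(\log\log n)^{2s}}\le\inf_{\widetilde\theta}\sup_{(\theta,f)\in\CC}\mathbb E\|\widetilde\theta-\theta\|^2\le\sup_{(\theta,f)\in\CC}\mathbb E\|\widetilde\theta_n-\theta\|^2\le\frac{C_\varepsilon}{(\log n)^{s/2-\varepsilon}}.
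\]
The infimum is over all estimators based on the data \eqref{eq:data}.
\end{theorem}

\begin{proof}
For the lower bound, take the pair of Proposition \ref{prop:lower} with $X=4T^{-1}\log n$. Then $\|h\|_\infty\le1/n$. The Kullback--Leibler divergence between the laws of the data under this pair and under $(0,0)$ is at most $1/(2\sigma_{\min}^2)$. Le Cam's two--point method \cite[Chapter 2]{Ts} bounds the minimax risk below by $c\|\theta\|^2$.

For the upper bound, recall that $\|\nabla e^{t\Delta}g\|_\infty\le Ct^{-1/2}\|g\|_\infty$ on $\mathbb T^2$. Since $V\subset L^\infty$, the functions $h$ are bounded and Lipschitz, uniformly over $\CC$. So $\widetilde h_{p,q}$ has bias at most $C\sqrt{p^2+q^2}/n$ and variance at most $C/n^2$. Thus $\mathbb E\mathcal J(\theta,f)\le CX_n^2/n^2$, and
\[
\mathbb P\big(\mathcal J(\theta,f)>1/n\big)\le CX_n^2/n.
\]
On this event we use $\|\widetilde\theta_n-\theta\|\le2E$. Outside it, $\mathcal J(\widetilde\theta_n,\widetilde f_n)\le2/n$, and therefore
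\[
\sum_{p^2+q^2\le X_n}h[\widetilde\theta_n-\theta,\widetilde f_n-f]_{p,q}^2\le\frac6n=6e^{-2TX_n}.
\]
Proposition \ref{prop:stab}, with $2s\eta\le\varepsilon$, completes the proof.
\end{proof}

\section{Examples}

\textit{Example 1: pixels.} Divide $\Omega$ into finitely many rectangles with sides parallel to the axes. Let $f$ be constant in space on each rectangle, with arbitrary integrable dependence on time. These cells are admissible. So the exact final temperature determines $\theta$ and the source history in every rectangle, even if the division is unknown. For a fixed known division, Theorem \ref{thm:rate} applies under its regularity assumptions.

\medskip
\noindent\textit{Example 2: point sources seen from a patch.} Suppose that $f$ has only point sources. Then $h$ is real analytic outside these points, and their complement in $\Omega$ is connected. So, within this class, the values of $h$ on any nonempty open set determine $h$. By Theorem \ref{thm:blind}, they determine $\theta$, the number and positions of the active sources, and all their intensities.

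\medskip
\noindent\textit{Example 3: discs.} Let $V$ be spanned by the indicators of discs in $\Omega$ with distinct centres. The condition of Theorem \ref{thm:crit}(b) holds at $z=0$, so uniqueness holds in $V$. For two concentric discs, the matrix $(\beta_v(g_j;z))$ has rank at most one, and uniqueness fails. Thus circular arcs cannot simply be allowed in Theorem \ref{thm:blind}.

\medskip
\noindent\textit{Example 4: the inscribed diamond.} Let $D_r=\{|x_1-\frac\pi2|+|x_2-\frac\pi2|<r\}$. For $r<\pi/2$ this cell is admissible. For $r=\pi/2$, the odd extension of its indicator is
\[
\tfrac12\big[\operatorname{sgn}\cos(x_1-x_2)-\operatorname{sgn}\cos(x_1+x_2)\big].
\]
This profile is striped, so all $\beta_v$ vanish. Hence $h$ does not determine $\theta$, even when this one cell is known and only its intensity is unknown. Thus the restriction on oblique segments cannot be dropped either.

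\section{Conclusion}

On the square, one exact final temperature determines the initial temperature and the entire source, within the class of finitely many point sources and admissible cells. For general cells, Theorem \ref{thm:crit} says exactly when uniqueness fails. For noisy grid data, under the assumptions of Theorem \ref{thm:rate}, leaving the intensities unobserved halves the exponent of the logarithmic rate.

The proofs use the arithmetic of the square and the analyticity of the interfaces. We have not treated other domains or rough cells. The rate is proved for known cells without point sources, and only up to a factor $(\log n)^{o(1)}$.

\end{document}
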